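# Optimal External-Model-Assisted Inference after Black-Box Selection under Independent Labelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-supervised inference on a target that an arbitrary algorithm chooses after seeing every label. The target is a linear contrast of the responses in a finite population, such as a coefficient in a selected model, the mean of a selected subgroup, or the gain from fine-tuning an external predictor. We assume that the responses lie in $[0,1]$, that units are labelled independently with a known probability of at most one half, and that the algorithm can be re-run on subsets of the labels. We impose no model, sparsity or stability, and no label is withheld from the selection. Let $n$ be the expected number of labels, and $v$ the expected total squared error on them of an external model fixed before labelling. With $K$ re-runs we construct an interval that has finite-sample coverage and, for a contrast of unit mean square, expected length of order
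$$n^{-1/2}\Big\{(1+v)^{3/8}+\sqrt{(1+v)/(K+1)}\Big\}.$$
The procedure does not know $v$. At confidence levels of 90% and above, this length is optimal up to constants in the worst case over algorithms and real-valued responses. Thus about $v^{1/4}$ re-runs attain the best rate, and full knowledge of the algorithm cannot improve it. If the number of labels is instead fixed, the worst-case length does not tend to zero. For binary responses we locate the optimal exponent only between $1/3$ and $3/8$.

*Keywords:* black-box algorithm, design-based inference, minimax lower bound, post-selection inference, prediction-powered inference, semi-supervised learning.

## 1 Introduction

Scarce labels are usually asked to do two jobs. They first decide the question: which variables to keep, which subgroup to report, or how to fine-tune a pretrained model. They are then asked to answer it. The first job is increasingly given to a pipeline that the analyst can execute but cannot analyse. The problem is to attach a valid interval to what that pipeline actually returned.

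Prediction-powered inference (Angelopoulos et al., 2023) uses an external model of unknown quality for a target fixed in advance. Zhang, Ye and Li (2026) pursue this aim in high-dimensional regression. They correct the external model with the labels, shrink the correction by a data-driven amount, and impute pseudo-labels on the unlabelled rows. Their goal is that a poor model should cost width and not coverage. They choose the shrinkage on a separate labelled sample comparable in size to the inference sample, and leave open whether it matches the best shrinkage for the inference sample itself.

Behind that question lies a general one. Can the labels that produced a correction also measure its value, whatever the correction is? The usual tools suggest not. An interpolating algorithm leaves no training residuals, and cross-validation evaluates other fits, which for an unstable algorithm need not resemble the reported one.

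We show that they can, when bounded responses are labelled independently at random. Our procedure replays the algorithm on a short, randomly stopped chain of subsamples and corrects a vector of pseudo-labels along each contrast that the replays return. The reported contrast is then evaluated on the pseudo-labels. Each replay that exposes a large error removes it, and the external model has only so much error to remove.

The result relates to three lines of work. The first is post-selection inference. Simultaneous intervals (Berk et al., 2013) pay for every contrast that might have been selected. Conditional intervals require the selection event to be described (Lee et al., 2016) or learned from re-runs (Liu, Markovic and Taylor, 2022). Other guarantees rest on splitting (Rinaldo, Wasserman and G'Sell, 2019) or on limits to what the selection reveals (Dwork et al., 2015; Zrnic and Jordan, 2023; Banerjee, 2026).

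The second is the assessment of an algorithm from its own data. Cross-validation is justified under stability (Amann, Leeb and Steinberger, 2023). Gaussian structure gives conservative or nearly unbiased assessments of selection procedures (Luo, Fithian and Lei, 2024; Chen et al., 2025). Without such conditions the known results are negative. Luo and Barber (2024) limit black-box tests of expected risk, and Gastpar et al. (2024) exhibit algorithms whose realised error cannot be estimated at a given sample size. To our knowledge, no earlier interval covers the full-sample output of an unrestricted algorithm, distribution-free, with vanishing length.

The third line supplies our tools. Progressive validation (Blum, Kalai and Langford, 1999) tests each fit on later observations, and certifies a randomly chosen earlier fit. Our update is that of Kaczmarz (1937), and its potential argument is familiar from private query release and multicalibration (Hardt and Rothblum, 2010; Hébert-Johnson et al., 2018). The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) shows that revealing a random number of coordinates decorrelates a posterior. Our upper bound is a constructive, prior-free counterpart of it. The lower bound combines the use of codes to keep a posterior ambiguous (Elder, 2016), many rare random terms (Talagrand, 1996), and information hidden in trailing digits (Shah and Peters, 2020).

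The contributions are fourfold.

1. We give an explicit interval with finite-sample coverage for every algorithm and every fixed external model (Theorem 1).
2. We prove a matching lower bound for real-valued responses, jointly in the number of labels, the model's error and the number of re-runs (Theorem 2).
3. We deduce the exact worst-case order of the cost of tuning a correction without a tuning sample, and a $3/4$-power threshold for validating selected subgroups (Section 4.3).
4. We show that the resource being spent is the randomness of the number of labels. For exchangeable designs whose size is spread over about $w\le\sqrt n$ values, the optimal length has order $w^{-1/4}$ (Theorem 3).

Section 2 states the problem and Section 3 the method. Section 4 gives the theory, Section 5 treats other designs and responses, and Section 6 concludes. Proofs are in the supplementary material.

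## 2 Problem setup and assumptions

### 2.1 Motivation

For vectors in $\mathbb R^m$ write $\langle a,b\rangle=m^{-1}\sum_j a_jb_j$ and $\|a\|^2=\langle a,a\rangle$. Let $y$ hold the responses of $m$ units and $g$ the predictions of an external model. Let $D\ne0$ be a correction to these predictions, computed from the labels. With $a=D/\|D\|$, completing the square gives
$$\|y-g-tD\|^2-\min_{t'\in\mathbb R}\|y-g-t'D\|^2=\big(t\|D\|+\langle a,g\rangle-\langle a,y\rangle\big)^2. \tag{1}$$
Choosing the shrinkage $t$ is therefore the same problem as estimating $\langle a,y\rangle$ for a direction $a$ that depends on the labels. We study that problem.

### 2.2 Data structure and parameter of interest

The covariates of all $m$ units are known and play no probabilistic role. Responses are observed on a random set $A\subset\{1,\dots,m\}$.

**Assumption 1 (Responses).** The vector $y\in[0,1]^m$ is fixed and otherwise arbitrary.

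**Assumption 2 (Independent labelling).** Each unit belongs to $A$ independently with a known probability $\pi\le1/2$, and $n:=\pi m\ge1$.

**Definition 1 (Rule and estimand).** A *rule* is any map $a$ from labelled data sets $(A',y_{A'})$ to vectors in $\mathbb R^m$ with $\|a\|\le1$. The estimand is
$$\theta=\langle a(A,y_A),y\rangle .$$

A rule may use the covariates and the external model in any way. A randomised rule is covered by fixing its seed. If the units are themselves random, our statements hold conditionally on them.

### 2.3 External model

**Assumption 3 (External model).** The vector $g\in[0,1]^m$ is known and does not depend on $A$.

No accuracy is assumed. The model may even have memorised some responses, provided it was fixed before the labelling. Put
$$r=y-g,\qquad v=v(y)=n\|r\|^2=\pi\sum_j r_j^2\in[0,n].$$
When $y$ and $g$ are binary, $v$ is the expected number of mistakes that the model makes on the labelled sample. Without an external model, take $g\equiv1/2$.

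### 2.4 Honest procedures

**Definition 2.** A *procedure with $K$ re-runs* receives $(A,y_A)$ and the output $a(A,y_A)$. It may randomise, and may evaluate the rule on at most $K$ further inputs of its choice. It returns a closed interval $I$, of length $|I|$. It is *honest* if $\mathbb P(\theta\in I)\ge1-\alpha$ for every rule and every $y\in[0,1]^m$.

Throughout, $0<\alpha\le1/10$ and $K\in\{0,1,\dots,\infty\}$. The constant $C_\alpha$ depends only on $\alpha$, while $c>0$, $n_*$ and $V_*$ are absolute. The rate of interest is
$$\psi_K(v)=\frac1{\sqrt n}\left\{(1+v)^{3/8}+\sqrt{\frac{1+v}{K+1}}\right\}. \tag{2}$$

## 3 The replay estimator

### 3.1 Algorithmic pipeline

The construction has four stages.

*Stage 1 (error budget).* Let $u$ be the least power of two that is at least $2\sum_{j\in A}r_j^2+2/\alpha$. Set
$$\tau=\frac{\alpha}{20},\qquad H=\min\{K+1,\lceil u^{1/4}\rceil\},\qquad \delta=\frac{\tau}{H\sqrt u}. \tag{3}$$

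*Stage 2 (random history).* Draw $k$ uniformly from $\{0,\dots,H-1\}$. Assign each $j\in A$ independently to one of $A_0,B_1,\dots,B_k$. Each batch $B_i$ has probability $\delta r_j^2$, and $A_0$ takes the remaining probability. Put $A_i=A_0\cup B_1\cup\dots\cup B_i$, so that $A_k=A$.

*Stage 3 (pseudo-label correction).* Start from $f_0=g$. For $i=0,\dots,k-1$, re-run the rule to obtain $a_i=a(A_i,y_{A_i})$, and compute
$$T_i=\langle a_i,g\rangle+\frac1m\sum_{j\in A_i}a_{ij}r_j+\frac1m\sum_{j\in B_{i+1}}\frac{a_{ij}r_j}{q_{ij}},\qquad q_{ij}=\frac{\pi\delta r_j^2}{1-\pi-i\pi\delta r_j^2}, \tag{4}$$
$$f_{i+1}=f_i+\big(T_i-\langle a_i,f_i\rangle\big)a_i. \tag{5}$$
Here $T_i$ is a Horvitz–Thompson (1952) type estimate of $\langle a_i,y\rangle$ from the next batch.

*Stage 4 (final interval).* Report $I=[\hat\theta-h,\hat\theta+h]$, where
$$\hat\theta=\langle a(A,y_A),f_k\rangle,\qquad h^2=\frac{16}{\alpha n}\left(\frac uH+\frac{H\sqrt u}{\tau}\right). \tag{6}$$

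The contrast in (6) is the one computed from all the labels. The procedure uses at most $\min(K,u^{1/4})$ re-runs, each on a subset of the real data.

### 3.2 Why replay: the energy inequality

**Lemma 1.** *Let $\|a\|\le1$, $T\in\mathbb R$ and $f^+=f+(T-\langle a,f\rangle)a$. Then*
$$\|y-f^+\|^2\le\|y-f\|^2-\langle a,y-f\rangle^2+\big(T-\langle a,y\rangle\big)^2 .$$

The squared errors $\langle a_i,y-f_i\rangle^2$ along a chain therefore sum to at most $v/n$ plus the noise in the $T_i$. At a random position in a chain of length $H$, the mean squared error is of order at most $v/(nH)+1/(n\delta)$.

The observed sample must be able to pass for a random position in such a chain. Stage 2 ensures this by removing no more labels than the ordinary fluctuation of the design can conceal, which requires $H\delta\lesssim v^{-1/2}$. Removal in proportion to $r_j^2$ spends this allowance where the external model is wrong. The two terms then balance at $H\asymp v^{1/4}$.

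## 4 Theory for the replay estimator

### 4.1 Coverage and length

**Theorem 1 (Honesty and adaptive length).** *Under Assumptions 1–3, the interval (6) is honest and uses at most $K$ re-runs. For every rule and every $y\in[0,1]^m$,*
$$\mathbb P\big\{|\hat\theta-\theta|\le h\le C_\alpha\psi_K(v)\big\}\ge1-\alpha,\qquad \mathbb E|I|\le C_\alpha\psi_K(v).$$

Once $K\gtrsim n^{1/4}$, the length runs from order $n^{-1/2}$ for a perfect external model to order $n^{-1/8}$ for a useless one. The number of covariates and the complexity of the rule do not appear.

### 4.2 Optimality

Call $a$ a *subgroup rule* if its outputs are normalised indicators $\sqrt{m/s}\,1_S$ of sets of a fixed size $s$.

**Theorem 2 (Matching lower bound).** *Suppose Assumptions 1–3 hold. Fix any $g$ and any $V\in[0,n]$.*

*(i) There is a subgroup rule such that every interval with coverage at least $1-\alpha$ for that rule, at all $y\in[0,1]^m$, satisfies*
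$$\sup_{y:\,v(y)\le V}\mathbb E|I|\ge c\,\frac{(1+V)^{3/8}}{\sqrt n}.$$
*This holds even if the interval is built with full knowledge of the rule and of $V$.*

*(ii) Every honest procedure with $K$ re-runs satisfies*
$$\sup_a\ \sup_{y:\,v(y)\le V}\mathbb E|I|\ge c\,\psi_K(V).$$

One procedure therefore attains the optimal order at every $V$ simultaneously. Without re-runs, nothing improves on the order $\sqrt{(1+V)/n}$ that the Cauchy–Schwarz inequality already provides. For large $V$, a number of re-runs of order $V^{1/4}$ is necessary and sufficient for the best rate.

The hard instance in (i) superposes a very large number of linear codes. The labels decode nearly all of them, but with high probability one is left a single bit short. That bit governs the responses on a large set of unlabelled units, and the rule selects a subgroup from that set.

### 4.3 Consequences

The corollaries below assume Assumptions 1–3 and take $K=\infty$, so that at most $u^{1/4}$ re-runs are made.

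**Corollary 1 (Shrinkage without a tuning sample).** *Let $D$ be any correction computed from all the labels. Apply the replay estimator to $a=D/\|D\|$ and set $\hat t=(\hat\theta-\langle a,g\rangle)/\|D\|$, with $a=0$ and $\hat t=0$ if $D=0$. With probability at least $1-\alpha$,*
$$\|y-g-\hat tD\|^2\le\min_{t\in\mathbb R}\|y-g-tD\|^2+C_\alpha\frac{(1+v)^{3/4}}{n}.$$
*Conversely, for $V_*\le V\le n$ there is a correction for which every selector has excess loss at least $cV^{3/4}/n$, with probability at least $0.48$, at some $y$ with $v(y)\le V$.*

For $v\ge1$ the excess is a fraction $O(v^{-1/4})$ of the external model's own loss $v/n$. The benchmark is the best shrinkage for the correction actually computed.

**Corollary 2 (Selected regression coefficients).** *Let $X\in\mathbb R^{m\times p}$, with $p$ arbitrary. Let any algorithm select linearly independent columns $\mathcal M$ and an index $l\in\mathcal M$. Let $\tilde x$ be the residual of column $l$ on the other selected columns. With $a=\tilde x/\|\tilde x\|$, the interval $(\hat\theta\pm h)/\|\tilde x\|$ covers the population least-squares coefficient of column $l$ in model $\mathcal M$ with probability at least $1-\alpha$. The worst-case order of $h$ cannot be improved for the design consisting of an intercept and the $m$ unit indicators.*

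**Corollary 3 (Threshold for selected subgroups).** *Let any algorithm select a set $S$ of $s$ units, with mean response $\bar y_S$. There is an honest interval for $\bar y_S$ with expected length at most*
$$C_\alpha\sqrt{(1+v)^{3/4}/(\pi s)}.$$
*Conversely, suppose $V_*\le V\le n$ and $\pi s\le cV^{3/4}$. Then for some algorithm every estimator of $\bar y_S$ errs by at least $1/4$, with probability at least $0.48$, at some $y$ with $v(y)\le V$.*

A subgroup fixed in advance can be assessed once $\pi s\to\infty$. Arbitrary selection moves the threshold to $\pi s\asymp v^{3/4}$.

**Corollary 4 (Test error of any classifier).** *Let the $m$ units be i.i.d. pairs $(X_j,Y_j)$ with binary $Y_j$, independent of $A$. Let a measurable learning algorithm produce a classifier $\hat c$ from the labelled pairs. There is an interval of length at most $C_\alpha n^{-1/8}$ that, for every distribution, covers the error of $\hat c$ on a fresh pair with probability at least $1-\alpha$.*

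The interval in Corollary 4 uses the unlabelled covariates, but no test labels.

## 5 Comparison and robustness

### 5.1 Comparison with fixed-size labelling

Independent labelling and simple random sampling behave alike for a fixed target. After selection they do not. Call $A$ *exchangeable* if it is uniform given its size, and write $n=\mathbb E|A|$.

**Theorem 3 (The value of a random sample size).** *Replace Assumption 2 by an exchangeable design with $n_*\le n\le m/2$.*

*(i) Suppose that $\operatorname{Var}|A|\le w^2$ and $\max_\nu\mathbb P(|A|=\nu)\le\Lambda/w$, where $1\le w\le\sqrt n$. There is an honest procedure with at most $C_\alpha\sqrt w$ re-runs and length at most $C_\alpha\sqrt\Lambda\,w^{-1/4}$. For some subgroup rule, every interval with coverage at least $1-\alpha$ at all $y$ has $\sup_y\mathbb E|I|\ge c\,w^{-1/4}$.*

*(ii) Suppose that $|A|=n$ is fixed, and let $V\in[0,n]$. For some subgroup rule, every such interval has $\sup_{y:\,v(y)\le V}\mathbb E|I|\ge c\sqrt{V/n}$.*

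Spreading the number of labels over $w$ values is thus worth as much, in order, as $\sqrt w$ fresh test labels. With a fixed number of labels, re-runs give no worst-case improvement.

### 5.2 Covariate shift

Labelling that depends on the covariates makes the labelled and unlabelled units differ systematically. The method tolerates this when the probabilities are known.

**Proposition 1.** *Suppose unit $j$ is labelled independently with a known probability $\pi_j\in[\pi,1/2]$. Replace $r_j^2$ by $(\pi/\pi_j)r_j^2$ in Stages 1 and 2, and replace $1-\pi$ by $1-\pi_j$ in (4). Then Theorem 1 holds with $n=\pi m$ and $v=n\|r\|^2$.*

### 5.3 Binary responses

The proof of Theorem 2(i) uses responses with very many digits. A polynomial penalty remains without them.

**Proposition 2.** *Suppose Assumptions 2 and 3 hold, $g$ is binary and $V_*\le V\le n$. There is a subgroup rule for which every interval with coverage at least $1-\alpha$ at all binary $y$ has expected length at least $cV^{1/3}/\sqrt n$ at some binary $y$ with $v(y)\le V$.*

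We have not closed the gap between $1/3$ and $3/8$ for binary responses.

### 5.4 Scope of the guarantees

Coverage averages over the labelling and the procedure's own randomisation. It is not conditional on $|A|$, and Theorem 3(ii) shows that it cannot be at these lengths. Every step that consults the labels must be part of the rule that is re-run.

Optimality is a worst-case statement about contrasts of bounded mean square. We do not claim that the rate in Corollary 4 is optimal for classification. Corollary 1 answers a design-based version of the tuning question of Zhang, Ye and Li (2026); it does not analyse their selector in their model.

The constants are conservative, and we report no numerical study. An analyst who can withhold labels before selection, and accepts the target chosen from the rest, can obtain shorter intervals by splitting.

## 6 Discussion

Using the same labels to choose a target and to assess it has a definite price. Under independent labelling, and in units of $n^{-1/2}$, the optimal worst-case length has order $1$ for a fixed contrast. It has order $(1+v)^{1/2}$ when only the selected contrast is seen, and $(1+v)^{3/8}$ when the selection can be replayed. The external model lowers this price through $v$ and has no bearing on validity.

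The results also locate the obstruction behind fixed-sample impossibility results. An algorithm can place an unresolvable ambiguity at one sample size. It cannot place a large one at many consecutive sizes, because each ambiguity that further labels resolve uses up part of a finite prediction error. Theorem 2 shows that this accounting is tight for real-valued responses.

Two questions remain: the exact exponent for binary responses, and whether one honest interval can shorten automatically when the rule happens to be stable.

# Supplementary Material

## S1 Proofs

### S1.1 Proof for Section 3

**Proof of Lemma 1.** Put $e=\langle a,y-f\rangle$ and $\xi=T-\langle a,y\rangle$. Then $y-f^+=y-f-(e+\xi)a$. Since $\|a\|\le1$,
$$\|y-f^+\|^2\le\|y-f\|^2-2(e+\xi)e+(e+\xi)^2=\|y-f\|^2-e^2+\xi^2.\qquad\square$$

### S1.2 Proofs for Section 4.1 (coverage and length)

**Lemma S1 (A fixed budget).** *Fix a deterministic $u\ge\max(v,1)$, define (3) from it, and run Stages 2–4. Then $\mathbb P(|\hat\theta-\theta|>h)\le\alpha/8$.*

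**Proof.** *Step 1 (a reference chain).* Under a law $\mathbb Q$, assign the $m$ units independently. Unit $j$ goes to $A_0$ with probability $\pi$, to each of $B_1,\dots,B_H$ with probability $\pi\delta r_j^2$, and otherwise to none of them. The last probability is at least $1/4$, because $\pi\le1/2$ and $H\delta\le1/2$.

Define $A_i,a_i,T_i,f_{i+1}$ by the formulas of Stages 2 and 3 for all $i<H$. Put
$$e_i=\langle a_i,y-f_i\rangle,\qquad \xi_i=T_i-\langle a_i,y\rangle .$$

Condition on $(A_0,B_1,\dots,B_i)$. This fixes $a_i$, and the units outside $A_i$ enter $B_{i+1}$ independently with probabilities $q_{ij}$. Units with $r_j=0$ contribute nothing to $\langle a_i,r\rangle$. Hence $\xi_i$ has conditional mean zero, and its conditional variance is at most
$$\frac1{m^2}\sum_{j:\,r_j\ne0}\frac{a_{ij}^2r_j^2}{q_{ij}}\le\frac{1}{m^2\pi\delta}\sum_ja_{ij}^2\le\frac1{n\delta}.$$

*Step 2 (telescoping).* Lemma 1 gives $\sum_{i<H}e_i^2\le\|r\|^2+\sum_{i<H}\xi_i^2$. Therefore
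$$\frac1H\sum_{i<H}\mathbb E_{\mathbb Q}\,e_i^2\le\frac{u}{nH}+\frac1{n\delta}=\frac{\alpha h^2}{16}. \tag{S.1}$$

*Step 3 (comparison with the actual history).* Fix $k<H$. Let $\mathbb P_k$ be the law of $(A_0,B_1,\dots,B_k)$ produced by the labelling and Stage 2, given $k$. Let $\mathbb Q_k$ be its law under $\mathbb Q$.

Both are products over units, and they give unit $j$ the same probability of each batch. With $d_j=k\pi\delta r_j^2$, the probabilities of lying in $A_0$ and of lying outside $A_k$ are
$$(\pi-d_j,\ 1-\pi)\ \text{ under }\mathbb P_k,\qquad(\pi,\ 1-\pi-d_j)\ \text{ under }\mathbb Q_k .$$
Bounding each unit's Kullback–Leibler divergence by its $\chi^2$ divergence,
$$\mathrm{KL}(\mathbb P_k\,\|\,\mathbb Q_k)\le\sum_jd_j^2\Big(\frac1\pi+4\Big)\le3(H\delta)^2\pi\sum_jr_j^4\le\frac{3\tau^2v}{u}\le3\tau^2 .$$
By Pinsker's inequality, the total variation distance is at most $5\tau/4=\alpha/16$.

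*Step 4 (conclusion).* The variable $e_k$ is the same function of $(A_0,B_1,\dots,B_k)$ under both laws. Under $\mathbb P_k$ it equals $\theta-\hat\theta$. By Markov's inequality and (S.1),
$$\mathbb P(|\hat\theta-\theta|>h)=\frac1H\sum_{k<H}\mathbb P_k(|e_k|>h)\le\frac\alpha{16}+\frac1H\sum_{k<H}\mathbb Q(|e_k|>h)\le\frac\alpha8.\qquad\square$$

**Proof of Theorem 1.** The sum $\hat v=\sum_{j\in A}r_j^2$ has mean $v$ and variance at most $v$. Put $t^2=2/\alpha$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$|\hat v-v|\le t\sqrt v\le(v+t^2)/2 .$$
On this event $\max(v,t^2)\le2\hat v+t^2\le3v+2t^2$, and so
$$\max(v,t^2)\le u<10\max(v,t^2). \tag{S.2}$$

At most four powers of two satisfy (S.2). Regard Stages 2–4 as run for every power of two, with only the selected run reported. By Lemma S1, these four runs all cover $\theta$ except with probability $\alpha/2$. Thus coverage and (S.2) hold together with probability at least $1-\alpha$.

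Since $u/H\le u/(K+1)+u^{3/4}$ and $H\sqrt u\le2u^{3/4}$,
$$h\le C_\alpha n^{-1/2}\big\{u^{3/8}+\sqrt{u/(K+1)}\big\}.$$
With (S.2) this proves the first assertion. The second follows from Jensen's inequality and $\mathbb Eu\le4v+4/\alpha$. The number of re-runs is $k\le H-1\le K$. $\square$

### S1.3 Proofs for Section 4.2 (optimality)

The main construction is stated for exchangeable designs, so that it also serves Theorem 3.

**Lemma S2 (An undecided subgroup).** *There are absolute constants $c_0>0$ and $n_*$ with the following property. Let $A$ be exchangeable, with*
$$\mathbb E|A|=n\in[n_*,m/2],\qquad\operatorname{Var}|A|\le w^2,\qquad1\le w\le\sqrt n .$$
*Let $1\le s\le c_0m/\sqrt w$ be an integer. Then there are a finitely supported prior on $y\in[0,1]^m$, a selection $S=S(A,y_A)$ with $|S|=s$, and an event $G$ determined by $A$, such that $\mathbb P(G)\ge0.96$ and, on $G$,*
$$\mathbb P(\bar y_S<1/4\mid A,y_A)=\mathbb P(\bar y_S\ge3/4\mid A,y_A)=1/2 .$$

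**Proof.** Set
$$\epsilon=\frac1{10\sqrt w},\qquad d=\lfloor n\epsilon(1-\epsilon)\rfloor,\qquad W=\{\nu\in\mathbb Z:|\nu-n|\le10w\}.$$
By Chebyshev's inequality, $\mathbb P(|A|\in W)\ge0.99$. Write $\phi_\nu(t)=\mathbb P\{\mathrm{Bin}(\nu,\epsilon)=t\}$.

*Step 1 (binomial estimates).* For $\nu\in W$, define $\zeta_\nu$ by $d=\nu\epsilon(1-\zeta_\nu)$. Then
$$\frac{\zeta_\nu}{\epsilon}=1+O\Big(\frac w{n\epsilon}+\frac1{n\epsilon^2}\Big)=1+O(n^{-1/4}).$$
So $\epsilon/2\le\zeta_\nu\le2\epsilon$ once $n_*$ is large. It follows that
$$\frac{\phi_{\nu-1}(d)}{\phi_\nu(d)}=\frac{\nu-d}{\nu(1-\epsilon)}=1+\frac{\epsilon\zeta_\nu}{1-\epsilon}\in[1,1+3\epsilon^2].$$
Let $\phi_*=\min_{\nu\in W}\phi_\nu(d)$. Since $\exp(60w\epsilon^2)<2$,
$$\phi_*\le\phi_\nu(d)\le2\phi_*\qquad(\nu\in W). \tag{S.3}$$

Next put
$$\rho=\frac{d(1-\epsilon)}{(\nu-d)\epsilon}=\frac{1-\zeta_\nu}{1+\epsilon\zeta_\nu/(1-\epsilon)}\in\Big[\frac23,\,1-\frac\epsilon2\Big].$$
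The ratios of consecutive binomial probabilities satisfy $\phi_\nu(t-1)\le\rho\,\phi_\nu(t)$ for $t\le d$, and $\phi_\nu(t+1)\le\phi_\nu(t)/\rho$ for $t\ge d$. Summing two geometric series gives
$$\sum_t\phi_\nu(t)\min(1,2^{d-t})\le\phi_\nu(d)\Big(\frac2\epsilon+3\Big)\le\frac{3\phi_\nu(d)}{\epsilon}. \tag{S.4}$$

*Step 2 (the prior).* Let $M=\lceil20/\phi_*\rceil\le21/\phi_*$. For $i\le M$ and $j\le m$, draw $\gamma_{ij}\in\mathbb F_2^d$ independently. With probability $\epsilon$ the pair $(i,j)$ is *active* and $\gamma_{ij}$ is uniform. Otherwise $\gamma_{ij}=0$. This array will be fixed in Step 4.

The prior draws independent uniform keys $\omega_1,\dots,\omega_M\in\mathbb F_2^d$ and sets
$$z_{ij}=\gamma_{ij}\cdot\omega_i\in\{0,1\},\qquad b_j=\sum_iz_{ij}\bmod2,\qquad y_j=\frac34b_j+\frac14\sum_{i=1}^M2^{-i}z_{ij}.$$
Then $y_j<1/4$ if $b_j=0$, and $y_j\ge3/4$ if $b_j=1$. Observing $y_j$ is equivalent to observing $(z_{ij})_{i\le M}$. Given the array and $(A,y_A)$, the keys are therefore independent, and $\omega_i$ is uniform on a known coset of
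$$\mathcal K_i=\{\kappa\in\mathbb F_2^d:\gamma_{ij}\cdot\kappa=0\text{ for all }j\in A\}.$$

*Step 3 (undecoded keys).* Fix $A$ with $|A|=\nu\in W$. Over the random array, the spaces $\mathcal K_i$ are independent. The number of active pairs $(i,j)$ with $j\in A$ is $\mathrm{Bin}(\nu,\epsilon)$ for each $i$.

If there are $t$ such pairs, a union bound over $\kappa\ne0$ shows that $\mathcal K_i\ne\{0\}$ with probability at most $\min(1,2^{d-t})$. If $t=d$, the first $d-1$ vectors are linearly independent with probability $\prod_{l=2}^d(1-2^{-l})\ge1/2$. The last then lies in their span with probability $1/2$. By (S.3) and (S.4),
$$M\,\mathbb P(\dim\mathcal K_i=1)\ge\frac{M\phi_*}4\ge5,\qquad M\,\mathbb P(\mathcal K_i\ne\{0\})\le\frac{126}\epsilon .$$
Thus some $\mathcal K_i$ is one-dimensional, except with probability $e^{-5}<0.01$. By Chebyshev's inequality, at most $200/\epsilon$ of the spaces are non-zero, except with probability $0.01$.

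*Step 4 (one bit governs many units).* On these two events, let $i_*$ be the first index with $\mathcal K_{i_*}=\{0,\kappa\}$, $\kappa\ne0$. Define
$$R=\big\{j\notin A:\ \gamma_{i_*j}\cdot\kappa=1,\ \text{ and }\gamma_{ij}=0\text{ for all }i\ne i_*\text{ with }\mathcal K_i\ne\{0\}\big\}.$$
The vectors of unlabelled units are independent of those of labelled units. Given the latter, each $j\notin A$ belongs to $R$ independently, with probability at least
$$\frac\epsilon2(1-\epsilon)^{200/\epsilon}\ge c_1\epsilon$$
for an absolute $c_1>0$.

For large $n_*$ there are at least $m/3$ unlabelled units, and $\epsilon m\ge n^{3/4}/5$. Chebyshev's inequality then gives $|R|\ge c_1\epsilon m/6$, except with probability $0.01$.

Let $G$ be the event that $|A|\in W$ and that the three events just described occur. It has probability at least $0.96$ over the array and $A$. Fix an array for which it has probability at least $0.96$ over $A$.

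*Step 5 (the selection).* On $G$, choose from the data a representative $\omega^\circ$ of the coset containing $\omega_{i_*}$. Then $\omega_{i_*}=\omega^\circ+Z\kappa$, where $Z$ is a fair bit under the posterior.

For $j\in R$ and $i\ne i_*$, the bit $z_{ij}$ is known, because either $\omega_i$ is decoded or $\gamma_{ij}=0$. Hence $b_j=b_j^\circ+Z\bmod2$ on $R$, with $b_j^\circ$ a function of the data. At least half of $R$ shares one value of $b_j^\circ$.

With $c_0=c_1/120$, we can take $S$ to be the first $s$ such units. Their responses are all below $1/4$ for one value of $Z$, and all at least $3/4$ for the other. On all remaining inputs, let $S$ be a fixed set of size $s$. $\square$

Under the prior of Lemma S2, an interval covers $\bar y_S$ while having length below $1/2$ with probability at most $\mathbb P(G^c)+\mathbb P(G)/2\le0.52$. An interval with coverage at least $0.9$ therefore has length at least $1/2$ with probability at least $0.38$. For the rule $a=\sqrt{m/s}\,1_S$ we have $\theta=\sqrt{s/m}\,\bar y_S$. So every such interval for $\theta$ satisfies
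$$\mathbb E|I|\ge0.19\sqrt{s/m}\quad\text{at some }y\text{ in the support of the prior}. \tag{S.5}$$
Likewise, every estimator $T$ satisfies
$$\mathbb P(|T-\bar y_S|\ge1/4)\ge0.48\quad\text{at some }y\text{ in the support of the prior}. \tag{S.6}$$

**Proof of Theorem 2(i).** First let $V\ge V_*$, with $V_*$ sufficiently large. Apply Lemma S2 to the first $m'=\lfloor V/\pi\rfloor$ units, with
$$n'=\pi m'\in[V-1,V],\qquad w=\sqrt{n'},\qquad s=\lfloor c_0m'/(n')^{1/4}\rfloor .$$
Set $y_j=g_j$ on the other units. Then $v(y)\le\pi m'\le V$ and $s/m=\pi s/n\ge cV^{3/4}/n$. The claim follows from (S.5).

For $V<V_*$ it suffices to prove a bound of order $n^{-1/2}$ at $y=g$. Take a fixed set $S$ of size $s=\lfloor1/(2\pi)\rfloor\ge1/(4\pi)$. Let $y'$ equal $g$ off $S$. On $S$ let it be identically $0$ or identically $1$, chosen so that $|\bar y'_S-\bar g_S|\ge1/2$.

With probability at least $1/2$ no unit of $S$ is labelled. Then $g$ and $y'$ give the same data and, with the same seed, the same interval. That interval contains both targets with probability at least $1/2-2\alpha\ge0.3$. The targets differ by at least $\frac12\sqrt{s/m}\ge1/(4\sqrt n)$. $\square$

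**Proof of Theorem 2(ii).** If $V<V_*$ or $K+1\ge V^{1/4}$, part (i) suffices. Otherwise put
$$\sigma=\sqrt{V/n},\qquad L=50(K+1),\qquad\ell=\lfloor m/L\rfloor .$$
Since $m\ge2V$, we can make $\ell$ as large as needed by enlarging $V_*$. Fix disjoint blocks $E_1,\dots,E_L$ of $\ell$ units each.

Draw independent fair bits $b_j$ and set $y=(1-\sigma)g+\sigma b$, so that $v(y)\le V$. For every subset $A'$ of units, draw an independent uniform index $J(A')\in\{1,\dots,L\}$ and an independent fair sign $Z(A')$. Define a rule that ignores the responses it is given:
$$a(A')_j=Z(A')\sqrt{m/\ell}\,(2b_j-1)\,1\{j\in E_{J(A')}\setminus A'\}.$$
The pair $(a,y)$ is independent of $A$. An honest procedure therefore has coverage at least $1-\alpha$ under the joint law.

Put $R=E_{J(A)}\setminus A$. Let $G$ be the event that $|R|\ge\ell/3$ and that no queried set $A'\ne A$ has $J(A')=J(A)$. The first condition fails with probability at most $0.02$ for large $\ell$. The index of each newly queried set is independent of $J(A)$ and of everything seen before. So the second condition fails with probability at most $K/L\le0.02$.

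Now flip the bits $b_j$ for $j\in R$, and flip the sign $Z(A)$. This transformation preserves the joint law, the labelled data and the output $a(A)$. It also preserves every output supported in another block. On $G$ the procedure, run with the same seed, therefore makes the same queries and returns the same interval. The target, however, changes by
$$\frac{\sigma|R|}{\sqrt{m\ell}}\ge\frac{\sigma}{3\sqrt{2L}}=\frac1{30}\sqrt{\frac{V}{n(K+1)}} .$$
With probability at least $0.96-2\alpha\ge0.76$, the interval contains both targets. This gives the second term of $\psi_K(V)$ for some pair $(a,y)$. Part (i) gives the first. $\square$

### S1.4 Proofs for Section 4.3 (consequences)

**Proof of Corollary 1.** By (1), the excess loss equals $(\hat\theta-\theta)^2$, so Theorem 1 gives the upper bound. For the converse, take $D=1_S$ with $S$ from the proof of Theorem 2(i). The excess loss of a selector $\hat t$ is then $(s/m)(\hat t+\bar g_S-\bar y_S)^2$. Apply (S.6). $\square$

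**Proof of Corollary 2.** The coefficient is $\langle\tilde x,y\rangle/\|\tilde x\|^2=\theta/\|\tilde x\|$, so Theorem 1 applies. In the stated design, select the intercept together with the indicators of all units outside $S$. The residual of the intercept is then $1_S$. Every subgroup rule arises in this way, so Theorem 2(i) applies. $\square$

**Proof of Corollary 3.** For the upper bound, multiply the interval of Theorem 1 by $\sqrt{m/s}=\sqrt{n/(\pi s)}$. For the converse, use the subpopulation in the proof of Theorem 2(i). Lemma S2 allows every $s\le c_0m'/(n')^{1/4}$, and (S.6) gives the claim. $\square$

**Proof of Corollary 4.** Condition on the $m$ pairs. Apply Theorem 1 at level $\alpha/3$, with $g\equiv1/2$ and
$$a_j=\{1-2\hat c(X_j)\}\,1\{j\notin A\}.$$
With $N=m-|A|$, the error rate on the unlabelled units is
$$\frac1N\Big\{m\theta+\sum_{j\notin A}\hat c(X_j)\Big\}.$$
Replacing $\theta$ by $\hat\theta$ changes it by at most $C_\alpha(m/N)n^{-1/8}$, except with probability $\alpha/3$.

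Given $A$ and the labelled pairs, the unlabelled pairs are i.i.d. and independent of $\hat c$. By Hoeffding's inequality, their error rate is within $C_\alpha N^{-1/2}$ of the test error, except with probability $\alpha/3$. Finally, $\mathbb P(N<m/4)\le e^{-m/8}$. This is at most $\alpha/3$ unless $m\le C_\alpha$, in which case the interval $[0,1]$ suffices. $\square$

### S1.5 Proofs for Section 5 (comparison and robustness)

**Proof of Theorem 3.** *Upper bound in (i).* Put $\ell=\lceil\sqrt w\rceil$ and
$$W=\{\nu\in\{0,\dots,m\}:|\nu-n|\le w\sqrt{2/\alpha}\}.$$
Then $\mathbb P(|A|\notin W)\le\alpha/2$. Order the labelled units at random. By exchangeability, they form the initial segment of a uniform permutation of all units that is independent of $|A|$. Let $A_\nu$ be its first $\nu$ entries, and let $a_\nu$ be the rule's output on them.

For $\nu\in W$, set $f_\nu=g$ if $\nu-\ell\notin W$. Whenever $\nu$ and $\nu+\ell$ both lie in $W$, obtain $f_{\nu+\ell}$ from $f_\nu$ by the update (5), using
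$$T_\nu=\frac1m\sum_{j\in A_\nu}a_{\nu j}y_j+\frac{m-\nu}{m\ell}\sum_{j\in A_{\nu+\ell}\setminus A_\nu}a_{\nu j}y_j .$$
Given the first $\nu$ entries, the second sum is over a simple random sample of the remaining units. So $T_\nu$ is unbiased for $\langle a_\nu,y\rangle$, with variance at most $1/\ell$.

Let $e_\nu=\langle a_\nu,y-f_\nu\rangle$. Telescope Lemma 1 along each residue class modulo $\ell$. Use $\|y-g\|\le1$ at its first element and $e_\nu^2\le\|y-f_\nu\|^2$ at its last. Summing over the classes,
$$\sum_{\nu\in W}\mathbb Ee_\nu^2\le\ell+\frac{|W|}\ell\le C_\alpha\sqrt w .$$
By independence of $|A|$ and the permutation,
$$\mathbb E\big[e_{|A|}^2\,1\{|A|\in W\}\big]\le C_\alpha\Lambda w^{-1/2}.$$
When $|A|\in W$, the estimate $\langle a_{|A|},f_{|A|}\rangle$ uses only observed labels and at most $|W|/\ell$ re-runs. Markov's inequality at level $\alpha/2$ gives the interval. When $|A|\notin W$, report any interval of the same length.

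*Lower bounds.* For (i), use (S.5) with $s=\lfloor c_0m/\sqrt w\rfloor$. For (ii), assume $V>0$ and draw $y'$ from the prior of Lemma S2 with $w=1$. Set $y=(1-\sigma)g+\sigma y'$, where $\sigma=\sqrt{V/n}$. Then $v(y)\le V$, and observing $y_A$ is equivalent to observing $y'_A$. The bound (S.5) is multiplied by $\sigma$. $\square$

**Proof of Proposition 1.** Unit $j$ still enters each batch with unconditional probability $\pi\delta r_j^2$. Let it enter $A_0$ with probability $\pi_j$ under $\mathbb Q$. The modified $q_{ij}$ is then the conditional probability of entering $B_{i+1}$, and it is at least $\pi\delta r_j^2$. Steps 1 and 2 of Lemma S1 are unchanged.

In Step 3, the $\chi^2$ divergence for unit $j$ is at most $d_j^2(1/\pi_j+4)\le d_j^2(1/\pi+4)$, as before. Finally, $\sum_{j\in A}(\pi/\pi_j)r_j^2$ has mean $v$ and variance at most $v$, so (S.2) holds with the same probability. $\square$

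**Proof of Proposition 2.** Put $\ell=\lfloor V^{2/3}/(60\pi)\rfloor$ and $\lambda=\pi\ell$. Take $L=\lfloor V/\lambda\rfloor$ disjoint blocks of $\ell$ units, and set $y=g$ outside them. Let $d$ be a mode of $\mathrm{Bin}(\ell,\pi)$. For large $V_*$ we have $d\ge1$ and $\ell-d\ge\ell/3$. By Chebyshev's inequality, the mode has probability at least $1/(7\sqrt\lambda)$.

For $j$ in block $i$, set $y_j=\gamma_j\cdot\omega_i$, with all $\gamma_j$ and $\omega_i$ independent and uniform in $\mathbb F_2^d$. Then $y$ is binary and $v(y)\le V$. Call a block *undecided* if all of the following hold:

- exactly $d$ of its units are labelled;
- the vectors of those units have kernel $\{0,\kappa\}$, with $\kappa\ne0$;
- at least half of its unlabelled units have $\gamma_j\cdot\kappa=1$.

The second condition has conditional probability at least $1/4$, as in Step 3 of Lemma S2, and the third at least $1/2$. Blocks are therefore undecided independently, each with probability at least $1/(56\sqrt\lambda)$. Since
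$$\frac{L}{56\sqrt\lambda}\ge\frac{V}{112\lambda^{3/2}}\ge\frac{60^{3/2}}{112}>4,$$
some block is undecided with probability above $0.96$.

Fix the $\gamma_j$ so that this remains true over $A$. As in Step 5 of Lemma S2, the first undecided block contains $s=\lceil(\ell-d)/4\rceil$ units, identified from the data, whose responses all equal one fair bit under the posterior. The argument for (S.5) applies, and $s/m\ge\lambda/(12n)\ge cV^{2/3}/n$. $\square$
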